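\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}[theorem]{Definition}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mt}{\widetilde{\mathcal{M}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Di}{\Delta^{\infty}}

\title{Asymptotic rank of Kalman error covariances\\ in spatially extended linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the rank per degree of freedom of the Kalman error covariance for observable, linear, perfect-model dynamics on a lattice, with bounded coefficients that are stationary in space and time and ergodic in space. No spectral gap, compactness or invertibility is assumed. On the infinite lattice, every homogeneous positive-definite initial covariance approaches a stationary covariance whose range is exactly the strictly unstable subspace. Its rank per degree of freedom is the fraction $\rho$ of positive Lyapunov exponents of the infinite lattice.

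For finite-range dynamics and site-wise observations, the same limit holds on a box of side $L$ with arbitrary boundary conditions and a uniformly positive initial covariance, as $L$ and the time $n$ tend to infinity. Here the model error must have vanishing variance per site and satisfy $\min\{n,\log(1/\varepsilon)\}=o(L)$, where $\varepsilon$ bounds its covariance from below on the boundary. The bound $o(L)$ cannot be replaced by $cL$ for any $c>0$. For a perfect model and $1\ll n\ll L$, a randomly initialized ensemble square root filter with $\kappa$ members per degree of freedom diverges if $\kappa<\rho$, while its ensemble covariance approaches the optimal one if $\kappa\ge\rho$. Covariances converge in measure, that is, up to a vanishing fraction of directions.
\end{abstract}

\section{Introduction}

Data assimilation (DA) combines a dynamical model with noisy and partial measurements in order to estimate an evolving state. For a linear model with Gaussian errors the Kalman filter solves this problem exactly \cite{Kalman}. In the atmosphere and the ocean its error covariance is far too large to store, and ensemble methods replace it by a matrix of low rank \cite{Tippett}. Assimilation in the unstable subspace (AUS) \cite{TU,TP} offers a dynamical reason why this can work: without model error, uncertainty should survive only in the directions that the dynamics does not contract.

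For a linear system of fixed dimension this is a theorem. Gurumoorthy, Grudzien, Apte, Carrassi and Jones \cite{GGACJ} bounded the asymptotic rank of the covariance by the number of non-negative Lyapunov exponents and located its null space. Bocquet et al.\ \cite{Bocquet} treated initial covariances of low rank and identified the asymptotic covariance, under additional conditions when neutral modes are present. Additive model error was studied in \cite{GCB}.

These results send time to infinity with the dimension fixed. Geophysical models belong to a different regime. They are spatially extended, the number of positive exponents is expected to be proportional to the volume \cite{Ruelle}, and the gaps between exponents close as the volume grows. Practice relies on a local form of the AUS principle, namely that the uncertainty within a patch has low dimension \cite{Patil}. This observation motivated the local ensemble filters \cite{Ott}, whose accuracy is analyzed in \cite{Tong,CSW}. Translation-invariant Riccati equations can be solved by Fourier transform \cite{Bamieh}. We know of no result that identifies the rank of the covariance in the large-volume limit when the coefficients vary in space and time, as they do for the tangent linear model of a turbulent flow.

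We answer this question for observable linear lattice systems with bounded, statistically homogeneous coefficients. Let $\rho$ be the fraction of positive Lyapunov exponents, defined by taking the volume to infinity before the time. Convergence of covariances is understood in measure (Definition~\ref{def:o}).

Theorem~\ref{thm:infinite} concerns the perfect model on the infinite lattice. It gives a stationary covariance whose range is the strictly unstable subspace and whose rank per degree of freedom is exactly $\rho$, whatever the observing network, as long as the system is observable. Neutral modes do not contribute. The theorem also characterizes the homogeneous initial covariances that are attracted to this solution.

Theorem~\ref{thm:box} is our main result. For finite-range dynamics and site-wise observations, it shows that the same covariance describes a large box of side $L$, with any boundary conditions and any uniformly positive initial covariance. Without model error this holds at times $1\ll n\ll L$. It holds at \emph{all} large times if a model error of vanishing variance per site is present and is at least $e^{-o(L)}$ on the boundary. Proposition~\ref{prop:sharp} shows that both scales are sharp. In that example all the Lyapunov exponents of every finite box are negative, so that the perfect-model covariance tends to zero by \cite{GGACJ}. Yet a boundary error of variance $L^{-100}$ keeps almost all of its eigenvalues above $1/2$. Thus the rank that is stable under small errors is given by $\rho$, and need not be given by the exponents of the finite model.

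Theorem~\ref{thm:ensemble} shows, for the perfect model and $1\ll n\ll L$, that $\rho$ is also the critical number of members per degree of freedom for a randomly initialized ensemble square root filter.

The first obstacle is the unstable subspace itself. The propagators are not compact and the Lyapunov spectrum may be continuous through zero, so the classical Oseledets theorem is unavailable. We work in the von Neumann algebra of homogeneous operators. In such algebras Haagerup and Schultz \cite{HS} constructed spectral subspaces of a single operator, and Bowen, Hayes and Lin \cite{BHL} proved a multiplicative ergodic theorem for invertible cocycles. We need exponential bounds valid at all times simultaneously off a subspace of small dimension. These are not provided there (compare Conjecture~2 of \cite{BHL}), and we prove them directly. In doing so we reverse the order of argument in \cite{GGACJ}: the unstable subspace is constructed as the range of a Kalman covariance. The passage to finite boxes then rests on a comparison between model error on the boundary and additional observations of the infinite lattice.

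Section~\ref{sec:notations} fixes the notation. Section~\ref{sec:nonaut} treats non-autonomous systems and contains the three theorems. Section~\ref{sec:aut} specializes to autonomous systems and gives the example, and Section~\ref{sec:discussion} discusses the scope of the results. The Lyapunov subspaces are constructed in the appendices.

\section{Notations}\label{sec:notations}

The lattice is $\ZZ^\nu$, with $d$ state variables at each site. Let $\Omega$ be a standard probability space carrying an ergodic measure-preserving action $(\theta_j)_{j\in\ZZ^\nu}$ and an invertible measure-preserving time shift $\vartheta$ that commutes with it. A random operator $Z$ on $\ell^2(\ZZ^\nu;\mathbb C^d)$ is \emph{homogeneous} if its $d\times d$ blocks satisfy $Z(\theta_j\omega)_{x,y}=Z(\omega)_{x+j,y+j}$. The essentially bounded homogeneous operators form a von Neumann algebra $\M$, and
\[
\tau(Z)=d^{-1}\,\EE\tr Z_{0,0}
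\]
is a faithful normal tracial state on it \cite{LPV}. The time shift gives a $\tau$-preserving automorphism $\alpha(Z)=Z\circ\vartheta$. For $n\in\ZZ$ we write $Z(n)=\alpha^n(Z)$. An \emph{extension} of $\M$ is a larger von Neumann algebra to which $\tau$ and $\alpha$ extend with the same properties. The facts below hold in any extension.

Covariances can be unbounded, for instance when the observing network has arbitrarily large holes. We therefore use the $*$-algebra $\Mt$ of closed, densely defined operators affiliated with $\M$ \cite[Chapter~8]{Luck}. We write $[Z]$ and $\ker Z$ for the orthogonal projections onto the closure of the range and onto the kernel. The symbols $\wedge$ and $\vee$ denote intersection and closed span. Every injective element of $\Mt$ is invertible in $\Mt$, and $[Y]\le[Z]$ implies $Y=ZT$ for some $T\in\Mt$. For $Z\ge0$, the operator $Z^+$ is the inverse of $Z$ on $[Z]$, extended by zero. The letter $q$ always denotes a projection.

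\begin{mydef}[Rank and singular values]
For $Z\in\Mt$ and $t>0$, let
\[
\rk Z=\tau([Z]),\qquad \sigma_t(Z)=\min\{\|Zq\|:\tau(I-q)\le t\}.
\]
For bounded $Z$ and $0\le t\le1$, let $v_t(Z)=\int_0^t\log\sigma_s(Z)\,ds$.
\end{mydef}

Thus $\rk Z\in[0,1]$ is the rank per degree of freedom. For an $N\times N$ matrix with the normalized trace, $\sigma_t$ would be the singular value of index $\lfloor tN\rfloor+1$.

\begin{mydef}[Convergence in measure]\label{def:o}
Let $Z_i$ be a sequence of operators, each affiliated with some extension of $\M$. We write $Z_i=o(1)$ if $\sigma_t(Z_i)\to0$ for every $t>0$, and $Z_i=O(1)$ if $\limsup_i\sigma_t(Z_i)<\infty$ for every $t>0$.
\end{mydef}

We use the following standard facts \cite{FK,FuK}.
\begin{enumerate}
\item[(N1)] The function $t\mapsto\sigma_t(Z)=\sigma_t(Z^*)$ is the decreasing rearrangement of the spectral distribution of $|Z|$ under $\tau$. It is positive exactly for $t<\rk Z$, it is monotone in $Z\ge0$, and
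\[
\sigma_{s+t}(Y+Z)\le\sigma_s(Y)+\sigma_t(Z),\qquad \sigma_{s+t}(YZ)\le\sigma_s(Y)\sigma_t(Z).
\]
Ranks obey the same inequalities as for matrices. In particular $\rk(YZ)\ge\rk Z-\tau(\ker Y)$.

\item[(N2)] We have $v_t(YZ)\le v_t(Y)+v_t(Z)$, with equality when $t=1$ and $Y,Z$ have bounded inverses.

\item[(N3)] The symbols $o(1)$ and $O(1)$ obey the usual rules for sums and products, and $\rk Z_i\to0$ implies $Z_i=o(1)$. A self-adjoint sequence lying between two $o(1)$ sequences is $o(1)$. If $Z_i=Z+o(1)$ and all these operators are injective, then $Z_i^{-1}=Z^{-1}+o(1)$. A monotone $O(1)$ sequence of positive elements of $\Mt$ converges in measure. If $Y_i,Z_i\ge0$, $Y_i-Z_i=o(1)$ and $g$ is continuous on $[0,\infty]$, then $\tau(|g(Y_i)-g(Z_i)|^2)\to0$.

\item[(N4)] If $\tau(I-q)\le t$, then $\sigma_{2t}(Z)\le\|qZq\|$. If $\|Y_kq_1\|\le b_k$ for all $k$ and $\|Zq_2\|\le b$, then $q=q_2\wedge\ker((I-q_1)Z)$ satisfies
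\[
\tau(I-q)\le\tau(I-q_1)+\tau(I-q_2),\qquad \|Y_kZq\|\le b_kb\quad\text{for all }k.
\]
\end{enumerate}

\section{Non-autonomous systems}\label{sec:nonaut}

\subsection{Set up and assumptions}

Fix $A,H\in\M$ with real entries, put $A_n=A(n)$ and $H_n=H(n)$, and consider
\begin{equation}\label{eq:system}
\mathbf x_n=A_n\mathbf x_{n-1},\qquad \mathbf y_n=H_n\mathbf x_n+\mathbf w_n .
\end{equation}
The coefficients are known to the filter, and the $\mathbf w_n$ are independent standard Gaussian fields. A homogeneous noise covariance $Q$ with bounded inverse is covered by replacing $H$ with $Q^{-1/2}H$. Unobserved variables correspond to zero rows of $H$. The propagator is $B_{m:n}=A_n\cdots A_{m+1}$, with $B_{n:n}=I$.

For positive $X,\Theta\in\Mt$ define
\[
\K(X,\Theta)=X^{1/2}(I+X^{1/2}\Theta X^{1/2})^{-1}X^{1/2}=(I+X\Theta)^{-1}X.
\]
Starting from a positive $\Delta_0\in\Mt$, the forecast and analysis error covariances are
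\begin{equation}\label{eq:riccati}
\Sigma_n=A_n\Delta_{n-1}A_n^*,\qquad \Delta_n=\K(\Sigma_n,H_n^*H_n).
\end{equation}
A positive $X\in\Mt$ is a \emph{stationary solution} if $\Delta_n=X(n)$ solves \eqref{eq:riccati}. As in \cite{GGACJ}, we denote by $M_n$ the operator that carries the initial error to time $n$. Thus $M_0=I$ and $M_n=(I+\Sigma_nH_n^*H_n)^{-1}A_nM_{n-1}$.

\begin{mydef}
The system \eqref{eq:system} is \emph{observable} if, almost surely, the only $\mathbf x\in\ell^2$ with $H_kB_{0:k}\mathbf x=0$ for all $k\ge0$ is zero. Equivalently,
\[
\beta_n:=\tau(\ker O_n)\to0,\qquad\text{where } O_n=\sum_{k=0}^nB_{0:k}^*H_k^*H_kB_{0:k}.
\]
It is \emph{uniformly observable} if $O_n\ge cI$ for some $n$ and some $c>0$.
\end{mydef}

Observability is assumed throughout. Uniform observability is assumed only where stated.

\subsection{Lyapunov exponents and subspaces}

By (N2), $\varphi_n(t)=v_t(B_{0:n})$ is subadditive in $n$. It is also concave in $t$. Hence
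\[
\Phi(t)=\lim_n\frac{\varphi_n(t)}n=\inf_n\frac{\varphi_n(t)}n\in[-\infty,\,t\log\|A\|]
\]
is concave, with $\Phi(0)=0$. In the interior of the interval where $\Phi$ is finite, the one-sided derivatives of $\varphi_n/n$ converge to $\Phi'$ wherever $\Phi'$ exists. Where $\Phi(t)=-\infty$ we use $\log\sigma_t(B_{0:n})\le\varphi_n(t)/t$. It follows that the \emph{Lyapunov exponents}
\[
\lambda(t)=\lim_{n\to\infty}\frac1n\log\sigma_t(B_{0:n})\in[-\infty,\infty)
\]
exist for all but countably many $t\in(0,1)$. They are non-increasing in $t$ and satisfy $\lambda(t)\le\Phi(t)/t$. In the interior just mentioned, $\Phi(t)=\int_0^t\lambda$. Writing $|\cdot|$ for Lebesgue measure, we define the \emph{unstable fraction}
\[
\rho=|\{t\in(0,1):\lambda(t)>0\}|.
\]

The next proposition, proved in the appendices, replaces the Oseledets theorem. It involves only $A$.

\begin{proposition}\label{prop:lyap}
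There are real projections $U,V\in\M$ with $\tau(U)=\rho$, $\tau(V)=1-\rho$ and $U\wedge V=0$ that have the following properties.
\begin{enumerate}
\item[(a)] There are contractions $J_k=J_kU\in\M$, $k\ge0$, with $J_0\ge0$, $[J_k]=U(-k)$ and $A_{-k}J_{k+1}=J_k$. For every $t>0$ there are $\gamma,c>0$ and $q$ with $\tau(I-q)\le t$ such that
\[
\|J_kq\|\le ce^{-\gamma k}\quad\text{for all }k\ge0.
\]
\item[(b)] We have $[A_1V]\le V(1)$. For all $t,a>0$ there are $c$ and $q$ with $\tau(I-q)\le t$ such that
\[
\|B_{0:k}Vq\|\le ce^{ak}\quad\text{for all }k\ge0.
\]
If $|\{\lambda=0\}|=0$, then for every $t>0$ this holds with some $a<0$.
\item[(c)] If $J'_k\in\Mt$, $A_{-k}J'_{k+1}=J'_k$ and $\sigma_t(J'_k)$ decays exponentially for every $t>0$, then $[J_0']\le U$. If $Y\in\Mt$ and $\sigma_t(B_{0:k}Y)$ grows subexponentially for every $t>0$, then $[Y]\le V$.
\end{enumerate}
\end{proposition}

Part (c) shows that $U$ and $V$ are canonical. The \emph{unstable subspace} $U$ is spanned by the states whose past decays exponentially. In finite dimension it is the span of the backward Lyapunov vectors with positive exponents. We call $V$ the \emph{stable-neutral subspace} and put $W=I-V$. Comparing traces gives $U\vee V=I$.

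\subsection{The Riccati transformation}

The familiar identities for the Kalman update are algebraic, and so remain valid in $\Mt$.

\begin{lemma}\label{lem:algebra}
Let $X,X',\Theta,\Theta'$ be positive, and let $B,E,K,Y$ be arbitrary elements of $\Mt$.
\begin{enumerate}
\item[(i)] $\K(BXB^*,\Theta)=B\K(X,B^*\Theta B)B^*$ and $\K(\K(X,\Theta),\Theta')=\K(X,\Theta+\Theta')$.
\item[(ii)] $B\K(X,E^*E)B^*\le(B-KE)X(B-KE)^*+KK^*$, with equality for some $K$. In particular $\K$ is increasing in $X$.
\item[(iii)] $\K(X,\Theta)-\K(X',\Theta)=(I+X\Theta)^{-1}(X-X')(I+\Theta X')^{-1}$.
\item[(iv)] If $X$ is injective, then $Y(Y^*XY)^+Y^*\le X^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (iii) follow by multiplying out, using $(I+YZ)^{-1}Y=Y(I+ZY)^{-1}$. In (ii), the right side minus the left side equals $(K-K_0)(I+EXE^*)(K-K_0)^*$, where $K_0=BXE^*(I+EXE^*)^{-1}$. Part (iv) holds because $X^{1/2}Y(Y^*XY)^+Y^*X^{1/2}$ is a projection.
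\end{proof}

Let $\Psi_n(\Pi)$ be the analysis covariance at time $0$ of the filter started from $\Pi$ at time $-n$. Then $\alpha^{-n}(\Delta_n)=\Psi_n(\alpha^{-n}(\Delta_0))$. Part (i) gives the closed formula of \cite{Bocquet},
\begin{equation}\label{eq:closed}
\Psi_n(\Pi)=B_{-n:0}\,\K(\Pi,\Theta_n)\,B_{-n:0}^*,\qquad
\Theta_n=\sum_{k=0}^{n-1}B_{-n:-k}^*H_{-k}^*H_{-k}B_{-n:-k}.
\end{equation}

We next define the limiting covariance. Since $B_{-n:-k}J_n=J_k$, we have
\[
\Gamma_n:=\sum_{k=0}^{n-1}J_k^*H_{-k}^*H_{-k}J_k=J_n^*\Theta_nJ_n,
\qquad \Gamma_{n+1}=J_n^*O_n(-n)J_n.
\]
This sequence is increasing, and it is $O(1)$ by Proposition~\ref{prop:lyap}(a) and (N4). It therefore converges in measure to some $\Gamma$ with $[\Gamma]\le U$. As $\rk\Gamma_{n+1}\ge\rho-\beta_n$, in fact $[\Gamma]=U$. We set
\begin{equation}\label{eq:Dinf}
\Di=J_0\Gamma^+J_0,\qquad\text{so that }[\Di]=U.
\end{equation}
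This is the inverse of the information that the whole past provides about the unstable subspace, as in the finite-dimensional formula of \cite{Bocquet}.

\subsection{Bounds on the error covariance}

The lower bound allows for additional observations, which may be very precise provided that they are sparse. This is the feature that will handle boundaries.

\begin{lemma}\label{lem:lower}
Consider a sequence of times $n\to\infty$, of initial covariances $\Pi$ and of bounded operators $E$, taken in a sequence of extensions of $\M$. Suppose that
\begin{equation}\label{eq:prior}
\Pi=O(1),\qquad [W\Pi W]=W,\qquad (W\Pi W)^+=O(1).
\end{equation}
Suppose also that $\rk E\le\delta$ for numbers $\delta>0$ with $\delta\to0$ and $\delta\log(1+\|E\|)\to0$. Let $\Delta_n^E$ be obtained from $\Delta_0=\Pi$ by \eqref{eq:riccati}, except that each $\Delta_k$ is replaced by $\K(\Delta_k,E(k)^*E(k))$ before it is propagated. Then
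\[
\Delta_n^E\ge\Di(n)+o(1).
\]
\end{lemma}

\begin{proof}
Put
\begin{equation}\label{eq:TS}
T=\Pi^{1/2}W(W\Pi W)^+,\qquad S=\Pi^{1/2}T-I.
\end{equation}
Then $T^*T=(W\Pi W)^+$, so $T$ and $S$ are $O(1)$ and $\ker T=V$. Also $WS=0$, that is, $S=VS$.

Shift time so that the filter runs from $-n$ to $0$. Let $Z=\Pi^{1/2}(-n)$ and $Y=T(-n)J_n$. Then $Y=o(1)$, and $[Y^*Y]=U$ because $U\wedge V=0$. For $0\le k\le n$ put
\[
F_k=B_{-n:-k}ZY=J_k+B_{-n:-k}V(-n)S(-n)J_n .
\]
By Lemma~\ref{lem:algebra}(i), the covariance at time $0$ is $B_{-n:0}Z(I+Z\Theta Z)^{-1}ZB_{-n:0}^*$, where
\[
\Theta=\Theta_n+\sum_{k=1}^nB_{-n:-k}^*E(-k)^*E(-k)B_{-n:-k}.
\]
Lemma~\ref{lem:algebra}(iv), with $X=I+Z\Theta Z$, bounds this covariance from below by
\begin{equation}\label{eq:lower}
F_0\Big(Y^*Y+\sum_{k=0}^{n-1}F_k^*H_{-k}^*H_{-k}F_k+\sum_{k=1}^nF_k^*E(-k)^*E(-k)F_k\Big)^+F_0^*.
\end{equation}

Fix $t>0$. Take $\gamma$ from Proposition~\ref{prop:lyap}(a), and use part (b) with $a=\gamma/2$. Two applications of (N4) give projections $q$ with $\tau(I-q)\le3t$ such that
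\[
\|J_kq\|\le ce^{-\gamma k},\qquad \|(F_k-J_k)q\|\le ce^{-\gamma n/2}\qquad(0\le k\le n),
\]
where $c$ does not vary along the sequence. In particular $\|F_kq\|\le2ce^{-\gamma k/2}$.

After compression by $q$, the first sum in \eqref{eq:lower} differs from $\Gamma_n$ by at most a constant times $ne^{-\gamma n/2}$ in norm. In the second sum, the terms with $k\le t/\delta$ have total rank at most $t$. After compression by $q$, the other terms have total norm at most a constant times $\|E\|^2e^{-\gamma t/\delta}$, which tends to zero.

Since $t$ is arbitrary, $F_0=J_0+o(1)$ and the operator in parentheses in \eqref{eq:lower} is $\Gamma+o(1)$. Its range projection is $U$. By continuity of inversion on $U$, the expression \eqref{eq:lower} equals $J_0\Gamma^+J_0+o(1)$.
\end{proof}

The upper bound is uniform in the initial covariance. It is expressed through
\[
D_\ell=B_{-\ell:0}\Theta_\ell^+B_{-\ell:0}^*,\qquad e_\ell=\ker\Theta_\ell .
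\]
Since $\Theta_\ell=A_{1-\ell}^*\,O_{\ell-1}(1-\ell)\,A_{1-\ell}$, the range of $A_{1-\ell}e_\ell$ lies in the kernel of $O_{\ell-1}(1-\ell)$. Hence
\begin{equation}\label{eq:smallrank}
\rk(B_{-\ell:0}e_\ell)\le\beta_{\ell-1}.
\end{equation}

\begin{lemma}\label{lem:upper}
The operator $\Di$ is a stationary solution, and $D_\ell=\Di+o(1)$ as $\ell\to\infty$. For any positive operators $\Pi_\ell$, affiliated with any extensions of $\M$,
\[
\Psi_\ell(\Pi_\ell)\le\Di+o(1).
\]
\end{lemma}

\begin{proof}
Write $B=B_{-\ell:0}$. Lemma~\ref{lem:algebra}(ii), with $E=\Theta_\ell^{1/2}$ and $K=B(\Theta_\ell^+)^{1/2}$, gives
\begin{equation}\label{eq:upper}
\Psi_\ell(\Pi)\le D_\ell+Be_\ell\Pi e_\ell B^*.
\end{equation}
By \eqref{eq:smallrank}, the last assertion of the lemma follows from the convergence of $D_\ell$.

We first show that $D_\ell$ converges to some stationary solution. As $c\to\infty$, the operator $(I+\Psi_\ell(cI))^{-1}$ decreases to a limit $Z_\ell$. Since $\Psi_{\ell+1}(cI)\le\Psi_\ell(c\|A\|^2I)$, the $Z_\ell$ increase to a limit $Z$. For $t>\beta_{\ell-1}$, \eqref{eq:upper} bounds $\sigma_t(\Psi_\ell(cI))$ uniformly in $c$. Thus $\tau(\ker Z_\ell)\le\beta_{\ell-1}$, and $Z$ is injective. Put $X=Z^{-1}-I$. For fixed $\ell$ we also have
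\[
\Psi_\ell(cI)-cBe_\ell B^*=B(I-e_\ell)(c^{-1}I+\Theta_\ell)^{-1}B^*\longrightarrow D_\ell
\]
in measure as $c\to\infty$. If $c_\ell\to\infty$ fast enough, then $\Psi_\ell(c_\ell I)$, $\Psi_{\ell+1}(c_\ell I)$ and $D_\ell$ therefore all converge to $X$ in measure. Passing to the limit in $\Psi_{\ell+1}(c_\ell I)=\Psi_1(\alpha^{-1}\Psi_\ell(c_\ell I))$ shows that $X$ is stationary.

It remains to identify $X$. Lemma~\ref{lem:lower}, with $\Pi=I$ and $E=0$, and \eqref{eq:upper} give $X\ge\Di$. By Lemma~\ref{lem:backward}, every stationary solution has rank at most $\rho$. Hence $[X]=U$, and we can write $X(-n)=J_nY_nJ_n^*$ with $Y_n\ge0$ and $[Y_n]=U$. By stationarity and \eqref{eq:closed},
\[
X=J_0\K(Y_n,\Gamma_n)J_0,\qquad\text{so}\qquad J_0X^+J_0=Y_n^++\Gamma_n\ge\Gamma_n .
\]
Letting $n\to\infty$ and inverting on $U$ gives $X\le\Di$.
\end{proof}

The two bounds together show that the initial error is forgotten.

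\begin{lemma}\label{lem:forget}
Let $n\to\infty$ and let the initial covariances $\Pi$ satisfy \eqref{eq:prior}. Suppose that $|\{\lambda=0\}|=0$, or that $\Pi$ is injective with $\Pi^{-1}=O(1)$. Then $M_n=o(1)$.
\end{lemma}

\begin{proof}
Let $\Theta=\Theta_n(n)=\sum_{k=1}^nB_{0:k}^*H_k^*H_kB_{0:k}$. Induction on $n$, using \eqref{eq:closed}, gives
\begin{equation}\label{eq:Mn}
M_n=B_{0:n}(I+\Pi\Theta)^{-1}.
\end{equation}
We have $I+(\Pi+I)\Theta=(I+\K(\Theta,\Pi))(I+\Pi\Theta)$. By Lemma~\ref{lem:algebra}(iii), the covariances at time $n$ started from $\Pi+I$ and from $\Pi$ therefore differ by
\[
M_n\big(I+\K(\Theta,\Pi)\big)^{-1}M_n^*.
\]
This is $o(1)$ by Lemmas~\ref{lem:lower} and \ref{lem:upper}, so it suffices to show that $\K(\Theta,\Pi)=O(1)$. If $\Pi$ is injective, then $\K(\Theta,\Pi)\le\Pi^{-1}$. In the other case, Lemma~\ref{lem:algebra}(ii) with $E=\Pi^{1/2}$ and $K=T^*$ gives
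\[
\K(\Theta,\Pi)\le S^*V\Theta VS+T^*T,
\]
where $S,T$ are as in \eqref{eq:TS}. Finally $V\Theta V=O(1)$ by the last assertion of Proposition~\ref{prop:lyap}(b).
\end{proof}

\subsection{Rank and null space on the infinite lattice}

\begin{theorem}\label{thm:infinite}
Consider the observable perfect-model system \eqref{eq:system}, with any positive $\Delta_0\in\Mt$.
\begin{enumerate}
\item[(i)] The stationary analysis covariance $\Di$ and the corresponding forecast covariance both have range projection $U$. Their rank per degree of freedom is $\rho$.
\item[(ii)] As $n\to\infty$, $\Delta_n\le\Di(n)+o(1)$ and $\Delta_n(I-U(n))=o(1)$.
\item[(iii)] We have $\Delta_n=\Di(n)+o(1)$ if and only if $[\Delta_0]\vee V=I$. This holds in particular when $\Delta_0$ is injective, and when $[\Delta_0]=U$.
\item[(iv)] We have $M_n=o(1)$ if $\Delta_0$ is injective, and also if $[\Delta_0]\vee V=I$ and $|\{\lambda=0\}|=0$.
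\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{eq:Dinf}, Lemma~\ref{lem:upper} and $[A_0U(-1)]=[A_0J_1]=U$. The inequality in (ii) is Lemma~\ref{lem:upper}. It gives $\Delta_n=O(1)$ and $(I-U(n))\Delta_n(I-U(n))=o(1)$, and hence the rest of (ii).

The condition $[\Delta_0]\vee V=I$ is equivalent to $[W\Delta_0W]=W$. For a fixed operator this is \eqref{eq:prior}. Sufficiency in (iii) now follows from Lemma~\ref{lem:lower} with $E=0$, and (iv) follows from Lemma~\ref{lem:forget}.

Suppose that the condition fails, so that $s=\rk(W\Delta_0^{1/2})<\rho$. Let $p=\ker(W\Delta_0^{1/2})$, and let $\Delta_n'$ be the solution started from $\Delta_0^{1/2}p\Delta_0^{1/2}$. By Lemma~\ref{lem:algebra}(iii), $\rk(\Delta_n-\Delta_n')\le s$. By Proposition~\ref{prop:lyap}(b), $[\Delta_n']\le V(n)$. Since $U\wedge V=0$, there is $Y\in\Mt$ with $V=Y(I-U)V$. Part (ii) then gives
\[
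\Delta_n'=Y(n)(I-U(n))\Delta_n'=o(1).
\]
Hence $\sigma_t(\Delta_n)\to0$ for $s<t<\rho$, whereas $\sigma_t(\Di)>0$ on this interval. So $\Delta_n-\Di(n)$ is not $o(1)$.
\end{proof}

If $O_\ell\ge cI$, then \eqref{eq:upper} and Lemma~\ref{lem:algebra}(iv) bound $\Di$, and $\Delta_n$ for $n>\ell$, by $\|A\|^{2\ell}/c$ in norm. For uniformly observable systems the convergence in (iii) therefore also holds in the sense that $\tau(|\Delta_n-\Di(n)|)\to0$. In particular, the mean square error per site converges.

\subsection{Large finite domains}\label{sec:box}

For the rest of Section~\ref{sec:nonaut} we assume that the system is \emph{local}. This means that $A_{x,y}=0$ for $|x-y|_\infty>r$, with $r\ge1$ fixed, and that $H_{x,y}=0$ for $x\ne y$.

Let $\Lambda=\{0,\dots,L-1\}^\nu$ and $N=dL^\nu$. Let $\chi$ be the projection onto $\Lambda$, and let $\pi$ be the projection onto the \emph{boundary layer}, which consists of the sites of $\Lambda$ within distance $r$ of its complement. A \emph{finite model} is a real random $N\times N$ matrix $A^L$ on $\Omega$, bounded uniformly in $L$ and $\omega$, whose rows outside the boundary layer agree with those of $\chi A\chi$. The remaining rows are arbitrary. Periodic, reflecting and absorbing boundary conditions are all included.

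With $A_n^L=A^L\circ\vartheta^n$ and $H_n^L=\chi H_n\chi$, the Kalman filter on the box is
\begin{equation}\label{eq:box}
\Delta_n^L=\K\big(A_n^L\Delta_{n-1}^L(A_n^L)^*+P_L,\ (H_n^L)^*H_n^L\big).
\end{equation}
Here $P_L\ge0$ is a deterministic model error covariance, possibly zero. The initial covariance $\Delta_0^L$ is deterministic, or depends on an auxiliary random variable independent of $\omega$. The finite model need not be observable.

To compare \eqref{eq:box} with \eqref{eq:riccati}, we tile the lattice by translates of $\Lambda$. Let $\M_L$ be the algebra of bounded random operators that are homogeneous under the sublattice $L\ZZ^\nu$, with trace $\tau(Z)=N^{-1}\EE\tr(\chi Z\chi)$. Its elements may depend on the auxiliary variable, on which all shifts act trivially. This is an extension of $\M$.

For a random $N\times N$ matrix $Y$, let $\widehat Y$ be the block-diagonal operator with block $Y\circ\theta_j$ on $j+\Lambda$, for $j\in L\ZZ^\nu$. The map $Y\mapsto\widehat Y$ preserves the algebraic operations, commutes with $\alpha$, and sends $H_n^L$ to $H_n$. The statement $\widehat Y=o(1)$ means that, for every $\eta>0$, the expected fraction of singular values of $Y$ exceeding $\eta$ tends to zero. We drop the superscript $L$ under a hat. Then
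\begin{equation}\label{eq:boundary}
A-\widehat A=\widehat\pi(A-\widehat A),\qquad \tau(\widehat\pi)\le\delta:=2\nu r/L .
\end{equation}
In particular $\rk(\widehat B_{0:n}-B_{0:n})\le n\delta$. So $\lambda$ is the limit of the finite-time Lyapunov spectrum of any finite model when first $L\to\infty$ and then $n\to\infty$. Also, for fixed $Z\in\M$, dominated convergence gives
\begin{equation}\label{eq:blockdiag}
\tau\big(|Z-\widehat{\chi Z\chi}|^2\big)=\frac1N\sum_{y\in\Lambda,\ x\notin\Lambda}\EE\tr(Z_{x,y}^*Z_{x,y})\longrightarrow0\qquad(L\to\infty).
\end{equation}

\begin{theorem}\label{thm:box}
Consider an observable local system and any finite models of it. Let $L\to\infty$ and $n=n_L\to\infty$, and assume that $N^{-1}\tr P_L\to0$.
\begin{enumerate}
\item[(i)] For any initial covariances, $\widehat\Delta_n\le\Di(n)+o(1)$.
\item[(ii)] Suppose that $\Delta_0^L\ge cI$ for a fixed $c>0$, and that $P_L\ge\varepsilon_L\pi$ for numbers $\varepsilon_L\in[0,1]$ with
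\begin{equation}\label{eq:threshold}
\min\{n,\ \log(1/\varepsilon_L)\}=o(L),
\end{equation}
where $\log(1/0)=\infty$. Then $\widehat\Delta_n=\Di(n)+o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We apply the least-squares gains of the infinite lattice to the finite model. Fix $\ell$, and shift time so that the final time is $0$. For $0\le k<\ell$ put
\[
K_k=B_{-\ell:0}\Theta_\ell^+B_{-\ell:-k}^*H_{-k}^*,\qquad\text{so that}\quad\sum_{k<\ell}K_kK_k^*=D_\ell .
\]
Define $Y_0=I$, $Y_k'=Y_k-K_kH_{-k}$ and $Y_{k+1}=Y_k'\widehat A_{-k}$. Let $X$ be the tiled analysis covariance at time $-\ell$. Applying Lemma~\ref{lem:algebra}(ii) successively at times $0,-1,\dots,1-\ell$ gives
\[
\alpha^{-n}(\widehat\Delta_n)\le D_\ell+\sum_{k<\ell}Y_k'\widehat P(Y_k')^*+Y_\ell XY_\ell^*,
\]
where
\[
Y_\ell=\widehat B_{-\ell:0}-\sum_{k<\ell}K_kH_{-k}\widehat B_{-\ell:-k}.
\]
We have $Y_k'=O(1)$, and $\widehat P=o(1)$ because $\tau(\widehat P)\to0$. The sum involving $\widehat P$ is therefore $o(1)$. Without the hats, $Y_\ell$ would equal $B_{-\ell:0}e_\ell$. So \eqref{eq:smallrank} and \eqref{eq:boundary} give
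\[
\rk(Y_\ell XY_\ell^*)\le\beta_{\ell-1}+\ell(\ell+1)\delta,
\]
whatever $X$ is. Letting $\ell\to\infty$ slowly enough with $L$, and using Lemma~\ref{lem:upper}, proves (i).

(ii) It remains to prove the lower bound. By monotonicity we may take $\widehat\Delta_0=\Pi=cI$, which satisfies \eqref{eq:prior}. By splitting the sequence in two, we may assume that one fixed entry of the minimum in \eqref{eq:threshold} is $o(L)$.

\emph{Case 1: $n=o(L)$.} By monotonicity we may take $P_L=0$. Let $\Delta_k$ be the solution of \eqref{eq:riccati} started from $\Pi$. Each forecast increases $\rk(\widehat\Delta_k-\Delta_k)$ by at most $2\delta$, by \eqref{eq:boundary}. The analysis does not increase it, by Lemma~\ref{lem:algebra}(iii). Hence $\rk(\widehat\Delta_n-\Delta_n)\le2n\delta\to0$, and Lemma~\ref{lem:lower} with $E=0$ applies.

\emph{Case 2: $\log(1/\varepsilon_L)=o(L)$.} Put $E=\varepsilon_L^{-1/2}(A_1-\widehat A_1)$ and $K=\varepsilon_L^{1/2}\widehat\pi$. By \eqref{eq:boundary}, $A_1-KE=\widehat A_1$. Lemma~\ref{lem:algebra}(ii) then gives, for every $X\ge0$,
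\begin{equation}\label{eq:compare}
A_1\K(X,E^*E)A_1^*\le\widehat A_1X\widehat A_1^*+\varepsilon_L\widehat\pi\le\widehat A_1X\widehat A_1^*+\widehat P .
\end{equation}
Induction and monotonicity yield $\widehat\Delta_n\ge\Delta_n^E$. Moreover $\rk E\le\delta$ and $\delta\log(1+\|E\|)\to0$. Lemma~\ref{lem:lower} completes the proof.
\end{proof}

Inequality \eqref{eq:compare} has a simple meaning. A box with noisy boundary data knows no more than an observer of the whole lattice who also measures, with the same noise, what flows into each box.

\begin{corollary}\label{cor:count}
Under the assumptions of Theorem~\ref{thm:box}(ii), the empirical eigenvalue distribution of $\Delta_n^L$ converges weakly, in probability, to the spectral distribution $\mu$ of $\Di$, and $\mu(\{0\})=1-\rho$. Thus, for all but countably many $\eta>0$,
\[
\frac1N\#\{\text{eigenvalues of $\Delta_n^L$ exceeding }\eta\}\longrightarrow\mu((\eta,\infty))
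\]
in probability, and this limit tends to $\rho$ as $\eta\downarrow0$. If the system is uniformly observable, then for each $\eta>0$ the expected fraction of singular values of $\Delta_n^L-\chi\Di(n)\chi$ exceeding $\eta$ tends to zero.
\end{corollary}

\begin{proof}
Let $g$ be continuous on $[0,\infty]$. By (N3),
\[
N^{-1}\tr g(\Delta_n^L)-N^{-1}\tr\big(\chi g(\Di(n))\chi\big)\to0
\]
in mean square. The law of the second term does not depend on $n$, and by the ergodic theorem it converges in probability to $\tau(g(\Di))$. We have $\mu(\{0\})=1-\rho$ by Theorem~\ref{thm:infinite}(i). The last assertion follows from \eqref{eq:blockdiag}, because $\Di$ is then bounded.
\end{proof}

\subsection{The critical ensemble size}

For a linear perfect model, the sample covariance of an ensemble square root filter without inflation or localization obeys \eqref{eq:box} with $P_L=0$ \cite{Tippett}. We initialize it by
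\[
\Delta_0^L=m^{-1}\Xi\,\Xi^T,
\]
where $\Xi$ is an $N\times m$ matrix of independent standard real Gaussians, independent of $\omega$. This is the law of the sample covariance of $m+1$ independent standard Gaussian members.

Suppose that the initial estimate has a centered error of covariance $I$, independent of everything else. The error at time $n$ is $M_n^L$ times the initial error, plus a contribution of the observation noise. Given $\omega$ and $\Xi$, its true covariance is therefore
\begin{equation}\label{eq:true}
\mathcal E_n^L=M_n^L(M_n^L)^*+\big(\Delta_n^L-M_n^L\Delta_0^L(M_n^L)^*\big).
\end{equation}
The term in parentheses is the noise contribution and is positive semidefinite.

\begin{theorem}\label{thm:ensemble}
Consider an observable local system and any finite models of it, with $P_L=0$. Let $L\to\infty$, $n\to\infty$, $n=o(L)$ and $m/N\to\kappa\in(0,\infty)$.
\begin{enumerate}
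\item[(i)] If $\kappa<\rho$, then $N^{-1}\EE\tr\mathcal E_n^L\ge e^{cn}$ for some $c>0$ and all large $L$.
\item[(ii)] If $\kappa\ge\rho$, then $\widehat\Delta_n=\Di(n)+o(1)$. If in addition $|\{\lambda=0\}|=0$, then also $\widehat{\mathcal E}_n=\Di(n)+o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\Pi=\widehat\Delta_0$. Then $\rk\Pi\le m/N$, and $\Pi=O(1)$ because $\tau(\Pi)=1$.

(i) Formula \eqref{eq:Mn} for the finite model gives $\rk(\widehat M_n-B_{0:n})\le m/N+n\delta$, which tends to $\kappa$. Choose $t>0$ and $s$ such that $\kappa+t<s<\rho$ and $\lambda(s)$ exists. For large $L$,
\[
N^{-1}\EE\tr\mathcal E_n^L\ge t\,\sigma_t(\widehat M_n)^2\ge t\,\sigma_s(B_{0:n})^2 .
\]
Since $\lambda(s)>0$, this proves (i).

(ii) Let $W''=\widehat{\chi W\chi}$, and let $W'$ be its spectral projection for $(1/2,1]$. By \eqref{eq:blockdiag}, $W''=W+o(1)$. As $|W'-W''|\le2W''(I-W'')$, also $W'=W+o(1)$. If $r_L$ is the matrix rank of the block of $W'$ on $\Lambda$, the ergodic theorem gives $r_L/N\to\rho$ in probability.

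Given $\omega$, the compression of $\Delta_0^L$ to the range of this real block is an $r_L\times r_L$ Wishart matrix with $m$ degrees of freedom, normalized by $m$. The ratio $r_L/m$ tends to $\rho/\kappa\le1$, so the limiting Marchenko--Pastur law has no atom at zero \cite{MP}. Consequently the spectral distribution of $W'\Pi W'+I-W'$ converges to a law with no atom at zero. By (N3), so does that of $W\Pi W+I-W$.

Let $p\le W$ be the kernel projection of the last operator. Then $\tau(p)\to0$, and $\Pi+p$ satisfies \eqref{eq:prior}. Let $\Delta_n$ and $M_n$ belong to the filter \eqref{eq:riccati} started from $\Pi+p$. As in Case~1 above,
\[
\rk(\widehat\Delta_n-\Delta_n)\le\tau(p)+2n\delta\to0.
\]
The first assertion now follows from Lemmas~\ref{lem:lower} and \ref{lem:upper}.

For the second, note that the operators $\widehat B_{0:k}-B_{0:k}$, $k\le n$, all vanish on
\[
\bigwedge_{j<n}\ker\big((\widehat A_{j+1}-A_{j+1})B_{0:j}\big),
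\]
a projection of trace at least $1-n\delta$. Hence \eqref{eq:Mn} gives $\rk(\widehat M_n-M_n)\le\tau(p)+3n\delta$. By Lemma~\ref{lem:forget}, $\widehat M_n=o(1)$, and \eqref{eq:true} completes the proof.
\end{proof}

\section{Autonomous linear dynamical systems}\label{sec:aut}

\subsection{Null space characterization for autonomous systems}

Now let $\vartheta$ be the identity, so that $A$ and $H$ are constant in time but may be disordered in space. In finite dimension the asymptotic null space contains the generalized eigenvectors of $A^T$ with eigenvalues inside the unit disc \cite{GGACJ}. On the lattice there may be no eigenvectors, and the eigenvalue distribution is replaced by the Brown measure $\mu_A$.

We use the following result of Haagerup and Schultz \cite[Theorem~1.1 and Section~7]{HS}, with $\M$ acting on $L^2(\Omega;\ell^2)$. For $T\in\M$, consider the vectors $\xi$ for which there are $\xi_n\to\xi$ with $\limsup_n\|T^n\xi_n\|^{1/n}\le1$. They form a closed subspace, whose projection $p_T$ lies in $\M$ and has trace $\mu_T(\{|z|\le1\})$. Moreover, the spectral distribution of $|T^n|^{1/n}$ converges weakly to the law of $|z|$ under $\mu_T$ \cite[Theorem~2.2]{HS}.

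\begin{corollary}\label{cor:aut}
For an observable autonomous system and an injective $\Delta_0$, the covariances $\Delta_n$ converge in measure to $\Di$, and
\[
\ker\Di=p_{A^*},\qquad \rk\Di=\mu_A(\{|z|>1\}).
\]
\end{corollary}

\begin{proof}
The convergence is Theorem~\ref{thm:infinite}(iii). The quoted results, applied to $A$ and $A^*$, give $\rho=\mu_A(\{|z|>1\})$ and $\tau(p_{A^*})=1-\rho$. Let $\xi$ and $\xi_n$ be as above for $T=A^*$, and let $\zeta$ lie in the range of a projection $q$ from Proposition~\ref{prop:lyap}(a). Then
\[
\langle\xi,J_0\zeta\rangle=\lim_n\langle\xi_n,A^nJ_n\zeta\rangle=\lim_n\langle(A^*)^n\xi_n,J_n\zeta\rangle=0.
\]
Such vectors $\zeta$ span a dense subspace, so $p_{A^*}\le I-U$. The two projections have the same trace and are therefore equal.
\end{proof}

\subsection{An example with advection}

Take $\nu=d=1$, $H=I$ and
\begin{equation}\label{eq:example}
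(A\mathbf x)_j=2x_{j-1}+\tfrac12x_j,\qquad A^L=\chi A\chi,\qquad \Delta_0^L=I.
\end{equation}
The Fourier symbol $a$ of $A$ satisfies $|a|\ge3/2$. So $\rho=1$, and $\Di$ is the multiplier $1-|a|^{-2}\ge5/9$. The matrix $A^L$ is triangular, and all its Lyapunov exponents equal $-\log2$. For fixed $L$ and $P_L=0$, the covariance tends to zero as $n\to\infty$.

By contrast, Corollary~\ref{cor:count} shows that for $P_L=L^{-100}\pi$ and any $n_L\to\infty$, all but $o(L)$ eigenvalues of $\Delta_n^L$ exceed $1/2$. The next result shows that condition \eqref{eq:threshold} is sharp.

\begin{proposition}\label{prop:sharp}
In example \eqref{eq:example}, let $0<c\le8$, $n\ge cL$ and $P_L\le e^{-cL}I$. Then the $\lfloor cL/8\rfloor$ smallest eigenvalues of $\Delta_n^L$ tend to zero as $L\to\infty$. In particular, Theorem~\ref{thm:box}(ii) becomes false if \eqref{eq:threshold} is replaced by $\min\{n,\log(1/\varepsilon_L)\}\le cL$, for any $c>0$.
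\end{proposition}

\begin{proof}
Let $T=\operatorname{diag}(8^j)_{0\le j<L}$. Then $\|T^{-1}A^LT\|\le\frac12+\frac14$ and $\|T^{-1}\|\le1$. Hence row $j$ of $(A^L)^k$ has norm at most $8^j(3/4)^k$. Discarding the observations only increases the covariance, so
\[
(\Delta_n^L)_{j,j}\le64^j\big((9/16)^n+3e^{-cL}\big).
\]
Since $64^{1/8}<16/9<e$, the principal submatrix on the first $\lfloor cL/8\rfloor$ sites has trace tending to zero. The min-max principle gives the first claim. The second follows by taking $P_L=e^{-cL}I$, since $\Di\ge\frac59I$.
\end{proof}

The mechanism in this example is the amplification of noise by a convective instability \cite{Deissler}. The role of model error in Theorem~\ref{thm:box} is analogous to that of the small random perturbations which make the eigenvalue distributions of non-normal matrices converge to the Brown measure \cite{Sniady}.

\section{Discussion}\label{sec:discussion}

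For observable linear lattice systems with bounded homogeneous coefficients, the AUS principle survives the large-volume limit, and the upper bound on the rank becomes an equality. The observing network determines the size of the uncertainty, while the dynamics alone determines its support. Under the hypotheses of Theorem~\ref{thm:box}(ii), a box with $N$ variables carries about $\rho N$ uncertain directions, regardless of its boundary conditions.

The order of limits matters in computing $\rho$. Long-time exponents of a limited-area model can miss instabilities that grow while being carried through the domain. The finite-time exponents over windows $1\ll n\ll L$ detect them, and they continue to govern the filter at all later times unless the boundary data are exponentially accurate.

The results have several limits. Convergence in measure does not control a vanishing fraction of outlying directions, and we give no rates. For an exactly perfect finite model at times of order $L$ or longer, only the upper bound of Theorem~\ref{thm:box}(i) holds in general. Theorem~\ref{thm:ensemble} is restricted to $n=o(L)$ and to filters without localization, and we have not analyzed repeated rank truncation over longer times. Finally, for nonlinear models our theorems describe the filter linearized along a statistically homogeneous trajectory. Passing from there to the nonlinear filter, uniformly in the volume, remains to be done.

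\appendix

\section{The stable-neutral subspace}

The arguments of this appendix apply to any $A\in\M$ and any $\tau$-preserving automorphism $\alpha$. Let
\[
G_n=\sum_{k=0}^nB_{0:k}^*B_{0:k}\ge I.
\]
The inverses $G_n^{-1}$ decrease to some $R\in\M$. Put $f=\tau(\ker R)$.

\begin{lemma}\label{lem:forward}
We have $\|B_{0:n}R^{1/2}\|\le1$ for all $n$, and
\[
|\{\lambda>0\}|\le f\le|\{\lambda\ge0\}|.
\]
For $0\le t<f$, the ratio $v_t(G_n)/n$ tends to $2\Phi(t)$.
\end{lemma}

\begin{proof}
The first claim follows from $R\le G_n^{-1}$ and $B_{0:n}^*B_{0:n}\le G_n$. The spectral distribution of $G_n^{-1}$ converges to that of $R$. Hence $\sigma_t(G_n)$ stays bounded for $t>f$ and tends to infinity for $t<f$. The former gives $|\{\lambda>0\}|\le f$.

Fix $0<t<f$ and $\ell\ge1$, and write
\[
G_{n+\ell}=G_{\ell-1}+Z_n,\qquad Z_n=B_{0:\ell}^*\,G_n(\ell)\,B_{0:\ell}.
\]
We have $\sigma_s(Z_n)\ge\sigma_s(G_{n+\ell})-\|G_{\ell-1}\|$, and $\sigma_s(G_{n+\ell})\to\infty$ uniformly in $s\le t$. So $v_t(G_{n+\ell})-v_t(Z_n)\to0$. By (N2),
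\[
\limsup_n\big(v_t(G_{n+\ell})-v_t(G_n)\big)\le2\varphi_\ell(t).
\]
Summing these increments and then letting $\ell\to\infty$ gives $\limsup_nv_t(G_n)/n\le2\Phi(t)$.

On the other hand, $v_t(G_n)\ge v_s(G_n)\ge2\varphi_n(s)$ for $0\le s\le t$. Taking $s=t$ proves the stated limit. Taking $s<t$ shows that $\Phi$ is finite and non-decreasing on $[0,f)$. Thus $\lambda\ge0$ on $(0,f)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lyap}, statements about $V$]
Apply the lemma to $e^{-a}A$, and let $R_a$ be the resulting operator. The projections $V_a=[R_a]$ increase with $a$, and
\begin{equation}\label{eq:Va}
|\{\lambda<a\}|\le\tau(V_a)\le|\{\lambda\le a\}|,\qquad
\|B_{0:k}\mathbf 1_{[\eta,1]}(R_a)\|\le\eta^{-1/2}e^{ak}.
\end{equation}
The projections $\mathbf 1_{[\eta,1]}(R_a)$ increase to $V_a$ as $\eta\downarrow0$. Put $V=\bigwedge_{a>0}V_a$, so that $\tau(V)=1-\rho$. For $a>0$, the bound in (b) follows from \eqref{eq:Va}, $V=V_aV$ and (N4). If $|\{\lambda=0\}|=0$, then $\tau(V-V_a)\to0$ as $a\uparrow0$. We may then take $q=I-V+\mathbf 1_{[\eta,1]}(R_a)$, with $a<0$ close to zero and $\eta$ small.

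Suppose that $\sigma_t(B_{0:k}Y)$ grows subexponentially for every $t>0$. By (N1), the same is true with $Y$ replaced by $V+YY^*$, and hence by
\[
e=(V+YY^*)(V+YY^*)^+=V\vee[Y].
\]
Then $\sigma_t(B_{0:k})$ grows subexponentially for $t>\tau(I-e)$. So $\tau(I-e)\ge\rho$, which forces $e=V$. This proves the second half of (c). Taking $Y=A_0V(-1)$ gives $[A_0V(-1)]\le V$, which is the invariance in (b).
\end{proof}

\section{The unstable subspace}

We first show that every stationary covariance generates exponentially decaying backward orbits. From Section~\ref{sec:nonaut} we use only the definitions of $\lambda$ and $\Phi$, Lemma~\ref{lem:algebra} and \eqref{eq:closed}.

\begin{lemma}\label{lem:rankorbit}
If $J_k\in\Mt$, $A_{-k}J_{k+1}=J_k$ and $\sigma_t(J_k)$ decays exponentially for every $t>0$, then $\rk J_0\le\rho$.
\end{lemma}

\begin{proof}
If $s,t>0$ and $s+t<\rk J_0$, then $0<\sigma_{s+t}(J_0)\le\sigma_s(B_{-k:0})\sigma_t(J_k)$. So $\lambda(s)>0$ whenever it exists.
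\end{proof}

\begin{lemma}\label{lem:backward}
Let $X$ be a stationary solution for an observable system, and put $F=X^{1/2}$ and $e=[X]$. There are contractions $C_k=C_ke$, with $C_0=e$, such that the operators $J_k=F(-k)C_k$ satisfy $A_{-k}J_{k+1}=J_k$. For every $t>0$ there are $\gamma,c>0$ and $q$ with $\tau(I-q)\le t$ and $\|C_kq\|\le ce^{-\gamma k}$ for all $k$. In particular $\rk X\le\rho$.
\end{lemma}

\begin{proof}
Put $Z=A_0F(-1)$ and $T=(I+Z^*H_0^*H_0Z)^{-1/2}$. Stationarity says that $X=(ZT)(ZT)^*$. Hence $ZT=FY$ for a partial isometry $Y$ with $YY^*=e$ and $\ker Y=\ker(ZT)$. Since $Z=Ze(-1)$, the operator $T$ commutes with $e(-1)$, and so $Y=Ye(-1)$. The contraction $C=TY^*$ therefore satisfies
\begin{equation}\label{eq:isometry}
C=e(-1)Ce,\qquad A_0F(-1)C=F,\qquad C^*C+FH_0^*H_0F=e .
\end{equation}

Let $C_k=C(1-k)\cdots C(-1)C(0)$ for $k\ge1$. The second identity in \eqref{eq:isometry} gives $A_{-k}J_{k+1}=J_k$. In particular $B_{-n:0}J_n=F$, so $\rk J_n=\tau(e)$. The third identity telescopes to
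\[
e-C_{n+1}^*C_{n+1}=\sum_{k=0}^nJ_k^*H_{-k}^*H_{-k}J_k=J_n^*O_n(-n)J_n .
\]
The right side is supported in $e$ and has rank at least $\tau(e)-\beta_n$. The eigenspace of $C_{n+1}^*C_{n+1}$ for the eigenvalue $1$ thus has trace at most $\beta_n$. It follows that $\sigma_s(C_{n+1})<1$ for $s>\beta_n$, and hence $v_t(C_{n+1})<0$ for $t>\beta_n$.

The $C_k$, $k\ge1$, are the propagators generated by $C(1)$ and the automorphism $\alpha^{-1}$. Since $\beta_n\to0$, their function $\Phi_C(t)=\inf_kv_t(C_k)/k$ is negative for every $t>0$. All their Lyapunov exponents are therefore negative. The bound on $\|C_kq\|$ follows from \eqref{eq:Va} for these propagators, with $a<0$ close to zero and $q=\mathbf 1_{[\eta,1]}(R_a)$. Finally $\sigma_{2t}(J_k)\le\sigma_t(F)\,ce^{-\gamma k}$, so Lemma~\ref{lem:rankorbit} gives $\rk X\le\rho$.
\end{proof}

A comparison of information rates shows that this bound is attained.

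\begin{lemma}\label{lem:exist}
For $H=I$ there is a stationary solution $X\le I$ with $\rk X=\rho$.
\end{lemma}

\begin{proof}
Take $H=I$ throughout. Since $\Psi_1(I)\le I$, the sequence $\Psi_n(I)$ decreases. Its limit $X$ is a stationary solution, and $u=\rk X\le\rho$ by Lemma~\ref{lem:backward}. Put $h=\tau(\log(I+A_1XA_1^*))$.

For a bounded initial covariance $\Pi$, let
\[
Y_k=I+\Pi^{1/2}(G_k-I)\Pi^{1/2},\qquad Z_k=B_{0:k}\Pi^{1/2}.
\]
Then $Y_k=Y_{k-1}+Z_k^*Z_k$, and $\Sigma_k=Z_kY_{k-1}^{-1}Z_k^*$ by \eqref{eq:closed}. The equality case of (N2) gives
\begin{equation}\label{eq:chain}
\tau(\log Y_n)=\sum_{k=1}^n\tau\big(\log(I+\Sigma_k)\big).
\end{equation}
For $\Pi=I$ we have $Y_n=G_n$, and the summands tend to $h$. Since $v_1(G_n)\ge2\varphi_n(t)$, we obtain $h\ge2\Phi(t)$ for every $t$.

For $\Pi=X$ every summand in \eqref{eq:chain} equals $h$. As $X\le I$ and $\rk X=u$,
\[
nh=\int_0^u\log\Big(1+\sigma_s\big(X^{1/2}(G_n-I)X^{1/2}\big)\Big)\,ds\le v_u(G_n).
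\]
If $u<\rho$, then $u<f$, and Lemma~\ref{lem:forward} gives $h\le2\Phi(u)$. But $\Phi(t)>\Phi(u)$ for $u<t<\rho$, which is a contradiction. So $u=\rho$.
\end{proof}

\begin{proof}[End of the proof of Proposition~\ref{prop:lyap}]
Take $X$ from Lemma~\ref{lem:exist}, put $U=[X]$, and take the $J_k$ from Lemma~\ref{lem:backward} with $H=I$. Since $X\le I$, they are contractions and $\|J_kq\|\le\|C_kq\|$. Also $[J_k]\le U(-k)$, with equality because $\rk J_k=\rho$. This proves (a).

For the first half of (c), apply Lemma~\ref{lem:rankorbit} to the orbit $J_kJ_0+J_k'(J_0')^*$. Its initial term has range projection $U\vee[J_0']$, which therefore has trace at most $\rho$ and equals $U$.

It remains to show that $e=U\wedge V$ is zero. Since $[J_n(n)]=U$, we can write $e=J_n(n)Y$ with $Y=U(n)Y$. Then $B_{0:n}e=J_0(n)Y$, and hence
\[
e=J_n(n)\,J_0^+(n)\,B_{0:n}Ve .
\]
Fix $t>0$, take $\gamma$ from (a), and use (b) with $a=\gamma/2$. For a constant $c$ we get
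\[
\sigma_{3t}(e)\le c\,e^{-\gamma n/2}\,\sigma_t(J_0^+)\longrightarrow0 .
\]
Thus $e=0$. All the constructions commute with complex conjugation, so $U$ and $V$ are real.
\end{proof}

\end{document}
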